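\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assump}{Assumption}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\poly}{poly}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\DM}{\mathsf{D}_{\mathsf{M}}(\rho\Vert\sigma)}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\EE}{\mathbb{E}}
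\newcommand{\HH}{\mathbb{H}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}
\allowdisplaybreaks

\title{Attaining the Measured Relative Entropy of Gibbs States\\ with Quasi-Polynomial Circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The measured relative entropy is the largest relative entropy that a single-copy measurement can extract from two quantum states. Quantum neural estimators (QNEs) compute it by searching over circuits. However, the optimal measurement has no known closed form, and the known general constructions use exponentially many gates. We prove that much smaller circuits suffice for thermal states. For any two Gibbs states of efficiently block-encoded $N$-qubit Hamiltonians, at any inverse temperature up to $\poly(N)$, an explicit circuit of size $\exp(\mathrm{polylog}(N/\epsilon))$ attains the measured relative entropy within additive error $\epsilon$, even when this quantity is extensive. No locality, spectral gap, or knowledge of partition functions is assumed. At bounded Thompson metric, the size improves to $\poly(N)\exp(\mathrm{polylog}(1/\epsilon))$. Consequently, the measured relative entropy of two unknown local Gibbs states with bounded Thompson metric can be estimated with polynomially many copies and in polynomial time, at every fixed temperature and accuracy. The proof rests on an iteration that solves the underlying variational problem in polylogarithmically many steps, independently of the dimension.
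\end{abstract}

\tableofcontents

\section{Introduction}

Relative entropy quantifies how well two hypotheses can be told apart. When the hypotheses are quantum states, data are obtained by a measurement, and the largest relative entropy between the two outcome distributions is the measured relative entropy \cite{Donald,HP}. It is the optimal Stein exponent for an observer who measures one copy at a time \cite{BHLP}. It also admits a variational expression that is affine in both states \cite{BFT}. The quantum neural estimator (QNE) of \cite{GPSW} exploits this expression: a quantum circuit performs a measurement, a classical function assigns a value to each outcome, and sample averages replace the traces.

Sreekumar, Goldfeld, and Wilde \cite{SGW} gave the first performance guarantees for this estimator, over the class $\cS_d(b)$ of state pairs whose Thompson metric is at most $\log b$. Their bounds presuppose a circuit that approximates the optimal measurement, and their general construction of such a circuit takes more than $4^N$ gates on $N$ qubits. They asked for classes of states on which the estimator scales efficiently, and identified two obstacles: the optimizer is only known implicitly, and it is hard to tell which measurements have small circuits \cite[Section~4]{SGW}. The question is basic to the variational approach, since no training procedure can succeed unless a small and nearly optimal circuit exists. Here we construct such circuits for Gibbs states.

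\subsection{Summary of Contributions}

Let $\rho\propto e^{-H_1}$ and $\sigma\propto e^{-H_2}$, with the inverse temperatures absorbed into the Hamiltonians. Suppose that $H_1$ and $H_2$ have block encodings whose size and normalization are polynomial in $N$. This covers local, long-range, and sparse Hamiltonians at every inverse temperature up to $\poly(N)$. Our results are as follows (see also Table~\ref{tab:summary}).

\begin{enumerate}[(i)]
\item We construct a circuit of size quasi-polynomial in $N/\epsilon$ whose outcome distributions have relative entropy at least $\DM-\epsilon$ (Theorem~\ref{thm:main}). The error is additive, although $\DM$ may be of order $N$ or larger. The circuit is written down from the two block encodings alone.
\item Only the Thompson metric and $1/\epsilon$ enter the size quasi-polynomially. On $\cS_d(b)$, the size is therefore polynomial in $N$, with an exponent that depends on neither $b$ nor $\epsilon$ (Corollary~\ref{cor:size}).
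\item The circuit yields a QNE that needs no search over circuit parameters. On $\cS_d(b)$ it uses $O_b(\epsilon^{-2})$ copies (Proposition~\ref{prop:known}). If the Hamiltonians are local and unknown, the copy complexity and running time remain polynomial in $N$ at fixed temperature and accuracy (Proposition~\ref{prop:unknown}).
\end{enumerate}

\begin{table}[t]
\centering
\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|c|c|}
\hline
State class & Hamiltonians & Circuit size & Copies for estimation\\
\hline
$\cS_d(b)$, from \cite{SGW} & not used & $2^{O(N)}\log(b/\epsilon)$ & $O_b(2^N|\Theta|\epsilon^{-2})$\\
\hline
All Gibbs pairs & given & $e^{O(\log^{10}(N/\epsilon))}$ & $\poly(N)\,\epsilon^{-2}$, given $\Delta$\\
\hline
Gibbs pairs in $\cS_d(b)$ & given, traceless & $\poly(N)\,q_b(\epsilon)$ & $O_b(\epsilon^{-2})$\\
\hline
Local Gibbs pairs in $\cS_d(b)$ & unknown & $\poly(N)\,q_b(\epsilon)$ & $\poly(N)\,q_b(\epsilon)$\\
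\hline
\end{tabular}
\caption{Resources for attaining and estimating $\DM$ within $\epsilon$, with $d=2^N$. Here $q_b(\epsilon)=\exp(O_b(\log^{10}(1/\epsilon)))$, $\Theta$ is the set of circuit parameters searched in \cite{SGW}, and $\Delta$ is the logarithm of the ratio of the partition functions. The last row is for fixed temperature.}
\label{tab:summary}
\end{table}

\subsection{Literature Review and Related Work}

The measured relative entropy can be computed classically by semi-definite optimization \cite{HW1}, or by accelerated gradient methods whose rates depend on condition numbers \cite{HW2}. Its landscape over measurement bases has no spurious local maxima \cite{Salazar}. These results concern explicit $2^N\times2^N$ matrices and do not bound the size of a circuit for the optimizer. At R\'enyi order $1/2$, the optimizer is a matrix geometric mean, which can be block encoded at a cost polynomial in the inverse minimal eigenvalues of the states \cite{LWWZ}. That cost is exponential in $N$. A general framework for measurement optimization is developed in \cite{LW}; its running time is linear in the dimension unless additional spectral conditions hold. Divergences restricted to efficient measurements are studied in \cite{YHK}, where they are separated from their unrestricted counterparts under cryptographic assumptions. To our knowledge, no subexponential bound was known for attaining $\DM$ to small additive error on general Gibbs states.

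Several of our tools are borrowed. The auxiliary variables in our iteration are resolvents applied to $\rho^{1/2}$, in the spirit of Kosaki's variational formula for the relative entropy \cite{Kosaki}. Their interaction is quartic, and the fast convergence of iterative refinement for $\ell_p$ regression \cite{AKPS} suggested that few iterations might suffice. The integral formulas that we use for the Lyapunov equation are classical \cite{Bhatia}. Smooth energy windows and weighted averages of Heisenberg evolutions are standard in Gibbs sampling \cite{CKBG}, and all our circuits use the quantum singular value transformation \cite{GSLW}. As in quantum gradient descent \cite{RSWPL}, running an iteration coherently has a cost exponential in the number of steps. The main work is therefore to find an iteration that needs only polylogarithmically many.

\subsection*{Paper Organization}
Section~\ref{sec:prelim} fixes notation and the computational model. Section~\ref{sec:main} states the circuit bounds, and Section~\ref{sec:copy} derives the consequences for estimation. The main proofs are in Section~\ref{sec:proofs}, and the auxiliary lemmas are proved in the appendices. Section~\ref{sec:concl} lists the questions that remain open.

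\section{Preliminaries}\label{sec:prelim}

\subsection*{Notation}
We work on the Hilbert space $\HH$ of $N$ qubits, of dimension $d=2^N$. The operator, trace, and Hilbert--Schmidt norms are $\|\cdot\|$, $\|\cdot\|_1$, and $\|\cdot\|_2$, and $\langle X,X'\rangle=\Tr[X^\dagger X']$. Scalars stand for multiples of the identity, and logarithms are natural. Constants hidden by $O(\cdot)$ are absolute unless indicated otherwise. If a measurement has a real outcome $f$, then $\EE_\rho$ denotes expectation when the input state is $\rho$.

\subsection{Measured Relative Entropy}
For states $\rho,\sigma>0$, the measured relative entropy $\DM$ is the supremum of the classical relative entropy $\sD(p\Vert q)$ over all positive operator-valued measures (POVMs) $\{M_y\}$, where $p_y=\Tr[M_y\rho]$ and $q_y=\Tr[M_y\sigma]$. By \cite[Lemma~1 and Theorem~2]{BFT},
\begin{equation}\label{eq:var}
\DM=\max_{\omega>0}\ \Tr[\rho\log\omega]-\Tr[\sigma\omega]+1 .
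\end{equation}
Each eigenvalue of the maximizer equals $\bra{w}\rho\ket{w}/\bra{w}\sigma\ket{w}$, where $\ket w$ is the corresponding eigenvector. For every measurement with a real outcome $f$, the Donsker--Varadhan inequality gives
\begin{equation}\label{eq:DV}
\EE_\rho[f]-\log\EE_\sigma[e^f]\le\sD(p\Vert q)\le\DM .
\end{equation}
As in \cite{SGW}, $\cS_d(b)$ denotes the set of pairs of positive definite states with $b^{-1}\sigma\le\rho\le b\sigma$, that is, with Thompson metric at most $\log b$.

\subsection{Gibbs States and Block Encodings}
Circuits consist of one- and two-qubit gates and may use ancillas initialized to $\ket0$. The size of a circuit is its number of gates plus its number of qubits.

\begin{definition}[Block encoding]
A unitary circuit $U$ is a $(\nu,\xi)$-encoding of an operator $X$ if $\|X-\nu\bra0U\ket0\|\le\xi$, where $\ket0$ is the state of the ancillas. We call $\nu$ the normalization. Rectangular operators are padded with zeros.
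\end{definition}

\begin{assump}[Input model]\label{ass:model}
The Hermitian operators $H_1,H_2$ have $(B,0)$-encodings $U_1,U_2$ of size at most $g$, where $B\ge2$. The number $T\ge2$ satisfies
\begin{equation}\label{eq:T}
e^{-T}e^{-H_2}\le e^{-H_1}\le e^{T}e^{-H_2}.
\end{equation}
We set $Z_k=\Tr[e^{-H_k}]$, $\rho=e^{-H_1}/Z_1$, $\sigma=e^{-H_2}/Z_2$, and $\Delta=\log(Z_2/Z_1)$.
\end{assump}

Since $\|H_k\|\le B$, condition \eqref{eq:T} always holds with $T=2B$.

\subsection{Approximating Functions of Operators}
Adjoints, products, linear combinations, and direct sums of encoded operators can be encoded with one controlled call to each encoding \cite{GSLW}. Normalizations multiply under products and add, with the absolute values of the coefficients, under linear combinations.

We will also need functions of operators to exponentially high precision. Call $h\colon\RR\to\RR$ \emph{$P$-smooth} if $\sup|h^{(r)}|\le P^{r+1}(r!)^2$ for all $r\ge0$. This is a Gevrey condition, and it permits compact support. When $h$ is odd and $X$ is any operator, $h(X)$ is defined by applying $h$ to the singular values of $X$. The next lemma is a standard consequence of \cite{GSLW}; see Appendix~\ref{app:calc}.

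\begin{lemma}[Smooth functional calculus]\label{lem:calc}
Let $X$ have a $(\nu,\xi)$-encoding of size $s$, and let $h$ be $P$-smooth, where $\nu,P\ge2$ and $0<\xi\le1/3$. Suppose that $X$ is Hermitian or $h$ is odd. Then $h(X)$ has an $\big(O(1+\sup|h|),k\xi\big)$-encoding of size $ks$, where $k=(P\nu\log(1/\xi))^{O(1)}$.
\end{lemma}

Let $\vartheta(v)=e^{-1/v}/(e^{-1/v}+e^{-1/(1-v)})$ on $(0,1)$, extended by $0$ to the left and by $1$ to the right. Define
\[
\chi(v)\coloneqq\cos\Big(\frac\pi2\vartheta(|v|)\Big),\qquad
\cl_r(v)\coloneqq\int_0^v\big(1-\vartheta(|s|/r-1)\big)\,ds\quad(r>0).
\]
The window $\chi$ is $O(1)$-smooth, vanishes outside $[-1,1]$, and satisfies $\sum_{n\in\ZZ}\chi(v-n)^2=1$. The clipping function $\cl_r$ is odd, $1$-Lipschitz, bounded by $2r$, and equal to the identity on $[-r,r]$. It is $O(r)$-smooth for $r\ge1$.

Lemma~\ref{lem:calc} covers three operations that we use without further comment. It gives the time evolution $e^{\ii sX}$. With a cutoff built from $\vartheta$, it inverts a positive operator at a cost polynomial in the norm of the inverse. Finally, applying $\cl_r$ with $r\ge\max\{1,\|X\|\}$ reduces the normalization of $X$ to $O(r)$.

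\section{Performance Guarantees for Measuring Gibbs States}\label{sec:main}

Our main result constructs both parts of a QNE: the measurement, and the value assigned to each outcome.

\begin{theorem}[Circuit complexity of the optimal measurement]\label{thm:main}
Under Assumption~\ref{ass:model}, for every $\epsilon\in(0,1/2]$, there is a circuit of size
\begin{equation}\label{eq:size}
(gB)^{O(1)}\exp\!\big(O(\log^{10}(T/\epsilon))\big)
\end{equation}
that measures one $N$-qubit system and outputs a number $f\in[-T,T]$ such that
\begin{equation}\label{eq:main}
\big|\EE_\rho[f]+\Delta-\DM\big|\le\frac\epsilon2,\qquad
\big|\log\EE_\sigma[e^f]+\Delta\big|\le\frac\epsilon2 .
\end{equation}
In particular, by \eqref{eq:DV}, its outcome distributions on $\rho$ and $\sigma$ satisfy
\[
\sD(p\Vert q)\ge\DM-\epsilon .
\]
The circuit depends on the Hamiltonians only through controlled calls to $U_1$, $U_2$, and their inverses. It can be constructed in classical time polynomial in \eqref{eq:size}.
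\end{theorem}

The proof is given in Section~\ref{sec:proof-main}. It begins with the substitution $\omega=Y^2$ in \eqref{eq:var}, after which the optimality condition becomes a Lyapunov equation for $Y$ with a positive right-hand side. We do not iterate on $Y$, whose eigenvalues may span an exponential range. We iterate on the operators $t(Y+t)^{-1}\rho^{1/2}$, one for each scale $t$. After suitable weighting by $\sigma^{-1/2}$, the solution is close to a point of polylogarithmic operator norm.

Each iteration has two parts. A semi-implicit step handles the ill-conditioned part of the equation through a resolvent. A clipping step, carried out in energy windows of $H_1$ and $H_2$, then restores the operator norm bound without increasing the distance to the solution by more than a negligible amount. That bound makes the rest of the equation Lipschitz with a polylogarithmic constant. As a result, $O(\log^9(T/\epsilon))$ iterations suffice, and each multiplies the circuit size by $(T/\epsilon)^{O(1)}$.

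\begin{cor}[Arbitrary and bounded Thompson metric]\label{cor:size}
Suppose that $g,B\le\poly(N)$.
\begin{enumerate}[(i)]
\item For every pair of such Gibbs states, \eqref{eq:main} is achieved with size $\exp(O(\log^{10}(N/\epsilon)))$.
\item If $(\rho,\sigma)\in\cS_d(b)$ and $H_1,H_2$ are traceless, then \eqref{eq:T} holds with $T=\max\{2,2\log b\}$, and \eqref{eq:main} is achieved with size $\poly(N)\exp(O_b(\log^{10}(1/\epsilon)))$.
\end{enumerate}
\end{cor}

Part~(ii) applies, for example, to a finite-range spin chain and a bounded local perturbation of it, at any fixed temperature \cite{Araki}.

\begin{remark}[Precision]
When $\DM$ is extensive, the relevant outcomes have exponentially small probability under $\sigma$. Approximating a good POVM to inverse polynomial precision can then destroy most of the relative entropy. For this reason, every operation in our circuit has a cost polylogarithmic in its precision.
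\end{remark}

\begin{remark}[Relation to the circuits of \cite{SGW}]
The circuits in \cite{SGW} use no ancillas and must approximate an entire eigenbasis of the optimizer in operator norm. Ours use ancillas and have only $\poly(T/\epsilon)$ outcomes. They approximate the optimal value and never diagonalize the optimizer.
\end{remark}

\section{Copy Complexity for Estimation with Gibbs States}\label{sec:copy}

Run the circuit of Theorem~\ref{thm:main} on $n$ copies of each state. Let $f_1,\dots,f_n$ and $f'_1,\dots,f'_n$ be the outcomes on $\rho$ and $\sigma$, respectively, and set
\[
\bar f_n\coloneqq\frac1n\sum_{k=1}^nf_k,\qquad
\hat\sD_n\coloneqq\bar f_n-\log\Big(\frac1n\sum_{k=1}^ne^{f'_k}\Big).
\]

\begin{prop}[Known Hamiltonians]\label{prop:known}
Under Assumption~\ref{ass:model}, for all $z\ge0$,
\begin{align*}
\PP\big(|\hat\sD_n-\DM|>\epsilon+(2T+e^{2T})z\big)&\le4e^{-2nz^2},\\
\PP\big(|\bar f_n+\Delta-\DM|>\epsilon+2Tz\big)&\le2e^{-2nz^2}.
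\end{align*}
\end{prop}

In the setting of Corollary~\ref{cor:size}(ii), the first bound gives a copy complexity of $O_b(\epsilon^{-2})$. The second shows that $O(B^2\epsilon^{-2})$ copies of $\rho$ suffice for every Gibbs pair once $\Delta$ is known. Since the quantum relative entropy equals $\Tr[\rho(H_2-H_1)]+\Delta$, its excess over $\DM$ can be estimated with polynomially many copies even when $\Delta$ is unknown.

We next consider unknown states, as in \cite{SGW}. Fix distinct non-identity Pauli operators $E_1,\dots,E_m$ such that each acts on $O(1)$ qubits and each qubit is acted on by $O(1)$ of them. For a fixed $\beta>0$, a \emph{local Gibbs state} is the Gibbs state of $\beta\sum_a\mu_aE_a$, with unknown coefficients $\mu\in[-1,1]^m$.

\begin{prop}[Unknown Hamiltonians]\label{prop:unknown}
Fix $b$, $\beta$, and the locality parameters. Given only copies of local Gibbs states with $(\rho,\sigma)\in\cS_d(b)$, one can estimate $\DM$ within $\epsilon\in(0,1/2]$, with probability at least $0.9$, using
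\[
\poly(N)\exp\!\big(O(\log^{10}(1/\epsilon))\big)
\]
copies and time. The implicit constants depend on the fixed parameters.
\end{prop}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof-main}

Set $\psi\coloneqq\rho^{1/2}$ and $\tau\coloneqq e^{-H_2}/Z_1=e^\Delta\sigma$. Then $e^{-T}\tau\le\rho\le e^T\tau$, and hence $\Tr\tau\le e^T$. Rescaling $\omega$ in \eqref{eq:var} gives
\begin{equation}\label{eq:Dtau}
\sD_\tau\coloneqq\DM-\Delta=\max_{\omega>0}\ \Tr[\rho\log\omega]-\Tr[\tau\omega]+1,
\end{equation}
and the maximizer has norm at most $e^T$. It suffices to construct a circuit of size \eqref{eq:size} with $|f|\le T$ and
\begin{equation}\label{eq:goal}
\EE_\rho[f]-e^\Delta\EE_\sigma[e^f]+1\ge\sD_\tau-O(\epsilon).
\end{equation}
Indeed, put $a=e^\Delta\EE_\sigma[e^f]$. By \eqref{eq:DV}, $\EE_\rho[f]-\log a\le\sD_\tau$, so \eqref{eq:goal} implies $a-1-\log a=O(\epsilon)$. Thus $a=1+O(\sqrt\epsilon)$ and $\EE_\rho[f]=\sD_\tau+O(\sqrt\epsilon)$. Replacing $\epsilon$ by a small multiple of $\epsilon^2$ then gives \eqref{eq:main} and changes only the constants in \eqref{eq:size}.

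For the same reason, we may assume that $Q\coloneqq T/\epsilon$ exceeds any given absolute constant. We use the parameters
\begin{equation}\label{eq:params}
\begin{gathered}
\ell\coloneqq\log Q,\qquad\delta\coloneqq Q^{-30},\qquad L\coloneqq\lceil32\ell\rceil,\qquad
\Lambda\coloneqq e^{\epsilon\lceil130\ell/\epsilon\rceil},\\
\kappa_0\coloneqq2\sqrt{\log\Lambda}+4,\qquad
\kappa\coloneqq2e^2(2L+1)\kappa_0+1,\qquad
\lambda\coloneqq24\kappa^2\log\Lambda,\qquad
\eta\coloneqq\frac1{40\lambda^2}.
\end{gathered}
\end{equation}
Thus $Q^{130}\le\Lambda\le2Q^{130}$, $\kappa=O(\ell^{3/2})$, and $1/\eta=O(\ell^8)$.

\subsubsection*{Step 1: A discretized problem and its optimizer}

Let $\sG\coloneqq\{e^{k\epsilon}:k\in\ZZ,\ |k|\le\lceil(T+\log(1/\epsilon))/\epsilon\rceil\}$, with smallest element $t_-$ and largest element $t_+$. Then $t_+=1/t_-\ge e^T/\epsilon$ and $\epsilon|\sG|\le3Q$. All sums over $t$ or $u$ run over $\sG$. Define
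\[
\phi(y)\coloneqq\log t_-+\epsilon\sum_t\frac y{y+t}.
\]
For $y>0$, the summand decreases in $t$ and lies in $[0,1]$. Comparison with $\int_{t_-}^{t_+}\frac y{y+t}\frac{dt}t$ gives
\begin{equation}\label{eq:phi}
\log y-y/t_+\le\phi(y)\le\log(y+t_-)+\epsilon .
\end{equation}

On Hermitian operators $X>-t_-$, consider
\[
\Phi(X)\coloneqq2\Tr[\rho\,\phi(X)]-\Tr[\tau X^2]+1 .
\]
Since $\rho,\tau>0$, this function tends to $-\infty$ at the boundary and at infinity, so it has a maximizer $Y$. Evaluating $\Phi$ at the square root of the maximizer in \eqref{eq:Dtau} and using \eqref{eq:phi}, we obtain
\begin{equation}\label{eq:PhiY}
\Phi(Y)\ge\sD_\tau-2\epsilon .
\end{equation}
With $R_t\coloneqq(Y+t)^{-1}$, stationarity reads
\begin{equation}\label{eq:stat}
\tau Y+Y\tau=2\epsilon\sum_tt\,R_t\rho R_t .
\end{equation}
Let $\cL(X)\coloneqq2\int_0^\infty e^{-s\tau}Xe^{-s\tau}ds$, which solves $\tau\cL(X)+\cL(X)\tau=2X$. This map preserves positive definiteness, so $Y>0$.

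A \emph{family} is a tuple $x=(x_t)_{t\in\sG}$ of operators on $\HH$. We equip families with an inner product, with norm $\|\cdot\|_\sG$, and with a weighted operator norm:
\[
\langle x,x'\rangle_\sG\coloneqq\epsilon\sum_t\langle x_t,x'_t\rangle,\qquad
\|x\|_*\coloneqq\max_t\,t^{-1}\|\tau^{-1/2}x_t\| .
\]
Define
\[
W_u(x)\coloneqq u^{-2}\cL(x_ux_u^\dagger),\qquad
x^\star_t\coloneqq tR_t\psi,\qquad
\tilde x_t\coloneqq\tilde K_t\psi,\qquad
\tilde K_t\coloneqq(tR_t)(\Lambda tR_{\Lambda t}).
\]
Equation \eqref{eq:stat} and the definition of $x^\star$ become
\begin{equation}\label{eq:fixed}
Y=\epsilon\sum_uuW_u(x^\star),\qquad(1+Y/t)\,x^\star_t=\psi .
\end{equation}
Our iteration will approach $\tilde x$, which is close to $x^\star$ but satisfies a much better bound in $\|\cdot\|_*$.

\begin{lemma}[Bounds on the optimizer]\label{lem:opt}
We have $\Tr[\tau Y^2]\le2$, $\|x^\star\|_*=O(\sqrt Q)$, and $\|\tilde x\|_*\le\kappa_0$. For every $t\in\sG$, we have $\|x^\star_t\|_2\le1$, $\|\tilde x_t\|_2\le1$, and $\|x^\star_t-\tilde x_t\|_2\le1/\Lambda$.
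\end{lemma}
The proof is in Appendix~\ref{app:opt}.

We record some properties of $W_u$. In an eigenbasis of $\tau$, with eigenvalues $\tau_a$, the map $\cL$ multiplies the $(a,a')$ entry by $2/(\tau_a+\tau_{a'})$. Since $\int_\RR\sech(\pi s)e^{\ii sv}ds=\sech(v/2)$, writing $x_u=u\tau^{1/2}V_u$ gives
\begin{equation}\label{eq:sech}
W_u(x)=\int_\RR\sech(\pi s)\,e^{-\ii sH_2}V_uV_u^\dagger e^{\ii sH_2}\,ds .
\end{equation}
For all families $x,x'$,
\begin{gather}
0\le W_u(x)\le\|x\|_*^2,\qquad\Tr[\tau W_u(x)]=u^{-2}\|x_u\|_2^2,\label{eq:W}\\
\big\|(W_u(x)-W_u(x'))\tau^{1/2}\big\|_2\le\frac2u\big(\|x\|_*+\|x'\|_*\big)\|x_u-x'_u\|_2 .\label{eq:Wlip}
\end{gather}
Here \eqref{eq:W} follows from \eqref{eq:sech}. For \eqref{eq:Wlip}, expand $x_ux_u^\dagger-x'_ux_u'^\dagger=(x_u-x'_u)x_u^\dagger+x'_u(x_u-x'_u)^\dagger$. Then note that the maps $X\mapsto\cL(X\tau^{1/2})\tau^{1/2}$ and $X\mapsto\cL(\tau^{1/2}X)\tau^{1/2}$ multiply each entry by a number in $[0,2]$.

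\subsubsection*{Step 2: The iteration}

The operator $Y/t$ in \eqref{eq:fixed} can be exponentially large. We replace it by
\[
A_t(x)\coloneqq\epsilon\sum_uc(u/t)\,W_u(x),\qquad c(z)\coloneqq\frac z{1+z/\Lambda}.
\]
Let $A(x)$ act on families by $(A(x)y)_t=A_t(x)y_t$. It is positive semi-definite for $\langle\cdot,\cdot\rangle_\sG$. Put $J_t(x)\coloneqq(1+\eta A_t(x))^{-1}$. Since $\tau A_t(x)+A_t(x)\tau\ge0$, we have $(1+\eta A_t(x))\tau(1+\eta A_t(x))\ge\tau$. Equivalently,
\begin{equation}\label{eq:accretive}
\|\tau^{-1/2}J_t(x)\tau^{1/2}\|=\|\tau^{1/2}J_t(x)\tau^{-1/2}\|\le1 .
\end{equation}

The next lemma, proved in Appendix~\ref{app:A}, says that $A$ is nearly Lipschitz and nearly monotone on bounded families, and that $\tilde x$ nearly solves the modified equation.

\begin{lemma}[Properties of the interaction]\label{lem:A}
Let $v=x-\tilde x$, where $\|x\|_*\le\kappa$ and $\|v\|_\sG\le Q$, and let $D=A(x)-A(\tilde x)$.
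\begin{enumerate}[(i)]
\item If $\|y\|_*\le2\kappa$ and $\|y\|_\sG\le Q$, then $\|Dy\|_\sG\le\lambda\|v\|_\sG+\delta$.
\item $2\re\langle v,D\tilde x\rangle_\sG+\langle v,Dv\rangle_\sG\ge-\delta$.
\item For every $t$, $\psi=(1+A_t(\tilde x))\tilde x_t+\Xi_t\psi$ with $t\|\tau^{1/2}\Xi_t\|_2\le e^{-L-2}\delta/Q$.
\end{enumerate}
\end{lemma}

We now define a map that enforces $\|x\|_*\le\kappa$. For $i,j\in\ZZ-\frac12\log Z_1$ and a given $t$, let
\[
P_i\coloneqq\chi(\log\psi-i),\qquad S_j\coloneqq\chi\big(\log(t\tau^{1/2})-j\big),
\]
where the dependence of $S_j$ on $t$ is suppressed. The shift of the lattice cancels $Z_1$, so these are explicit functions of $H_1$ and $H_2$. On the range of $P_i$, the spectrum of $\psi$ lies in $[e^{i-1},e^{i+1}]$. On the range of $S_j$, the spectrum of $t\tau^{1/2}$ lies in $[e^{j-1},e^{j+1}]$. Set
\begin{equation}\label{eq:P}
\cP(x)_t\coloneqq K^0_t\psi+\sum_{|j-i|\le L}S_j\,\cl_{\kappa_0e^{j+1}}(S_jx_tP_i)\,P_i,
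\qquad K^0_t\coloneqq\sum_{j-i>L}S_j^2P_i^2 .
\end{equation}

\begin{lemma}[Clipping in energy windows]\label{lem:P}
The following hold for all families $x,x'$ and all $t\in\sG$.
\begin{enumerate}[(i)]
\item $\|\cP(x)\|_*\le\kappa$ and $\|K^0_t\|=O(Q)$.
\item $\|\cP(x)_t-\cP(x')_t\|_2\le\|x_t-x'_t\|_2$. If $x_t-x'_t=\Xi\psi$, then the left-hand side is also at most $e^{L+2}\,t\|\tau^{1/2}\Xi\|_2$.
\item $\|\cP(\tilde x)-\tilde x\|_\sG\le\delta$.
\end{enumerate}
\end{lemma}
The proof is in Appendix~\ref{app:P}. The iteration starts at $x^{(0)}\coloneqq\cP(0)$ and sends $x=x^{(k)}$ to
\begin{equation}\label{eq:iter}
x^{(k+1)}\coloneqq\cP(\hat x),\qquad\hat x_t\coloneqq J_t(x)\big((1-\eta)x_t+\eta\psi\big).
\end{equation}

\subsubsection*{Step 3: Convergence}

We claim that after $k_0\coloneqq\lceil48\ell/\eta\rceil=O(\ell^9)$ iterations,
\begin{equation}\label{eq:conv}
\|x^{(k_0)}\|_*\le\kappa,\qquad\|x^{(k_0)}-x^\star\|_\sG\le Q^{-10}.
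\end{equation}
Within this step, norms and inner products without a subscript are those indexed by $\sG$. By Lemma~\ref{lem:P}, every iterate satisfies $\|x^{(k)}\|_*\le\kappa$, and $\|x^{(0)}-\tilde x\|\le\|\tilde x\|+\delta\le\sqrt{3Q}+\delta\le Q$.

Let $x=x^{(k)}$ and $v=x-\tilde x$, and assume inductively that $\|v\|\le Q$. Write $A=A(x)$, $D=A-A(\tilde x)$, and $J=(1+\eta A)^{-1}$. Substituting Lemma~\ref{lem:A}(iii) into \eqref{eq:iter} gives
\[
\hat x_t=\tilde x_t+\hat v_t+\eta J_t(x)\Xi_t\psi,\qquad\hat v\coloneqq J\big((1-\eta)v-\eta D\tilde x\big).
\]
By \eqref{eq:accretive} and the second bound in Lemma~\ref{lem:P}(ii), dropping the last term changes $\cP(\hat x)$ by at most $\sqrt{3Q}\,\delta/Q\le\delta$. The first bound in Lemma~\ref{lem:P}(ii) and Lemma~\ref{lem:P}(iii) then yield
\begin{equation}\label{eq:afterclip}
\|x^{(k+1)}-\tilde x\|\le\|\hat v\|+2\delta .
\end{equation}

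To bound $\hat v$, put $y=Jv$ and $w=v-y=\eta Ay$, so that
\begin{equation}\label{eq:pyth}
\|v\|^2=\|y\|^2+2\eta\langle y,Ay\rangle+\|w\|^2 .
\end{equation}
By \eqref{eq:accretive}, $\|y\|_*\le\|v\|_*\le2\kappa$. Lemma~\ref{lem:A}(i) therefore bounds each of $\|D\tilde x\|$, $\|Dv\|$, and $\|Dy\|$ by $\gamma\coloneqq\lambda\|v\|+\delta$. We obtain
\begin{align*}
-2\re\langle Jy,D\tilde x\rangle
&\stackrel{(a)}{\le}-2\re\langle v,D\tilde x\rangle+4\gamma\|w\|\\
&\stackrel{(b)}{\le}\langle v,Dv\rangle+4\gamma\|w\|+\delta\\
&\stackrel{(c)}{\le}\langle y,Ay\rangle+6\gamma\|w\|+\delta,
\end{align*}
where
\begin{enumerate}[(a)]
\item uses $v-Jy=(1+J)w$ and $0\le J\le1$;
\item is Lemma~\ref{lem:A}(ii);
\item uses $\langle v,Dv\rangle=\langle y,Dy\rangle+\langle Dy,w\rangle+\langle w,Dv\rangle$ and $D\le A$.
\end{enumerate}
Expanding $\|\hat v\|^2$, and using $6\eta\gamma\|w\|\le\|w\|^2+9\eta^2\gamma^2$ together with \eqref{eq:pyth}, we find
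\begin{align*}
\|\hat v\|^2
&\le(1-\eta)\big(\|y\|^2+\eta\langle y,Ay\rangle+6\eta\gamma\|w\|+\eta\delta\big)+\eta^2\gamma^2\\
&\le(1-\eta)\|v\|^2+10\eta^2\gamma^2+\eta\delta\\
&\le(1-\eta/2)\|v\|^2+2\eta\delta .
\end{align*}
The last line follows from $\gamma^2\le2\lambda^2\|v\|^2+2\delta^2$ and $\eta=1/(40\lambda^2)$. Combining this with \eqref{eq:afterclip} gives
\[
\|x^{(k+1)}-\tilde x\|\le(1-\eta/4)\,\|x^{(k)}-\tilde x\|+3\sqrt\delta .
\]
Since $12\sqrt\delta/\eta\le Q^{-14}$, the induction hypothesis is preserved, and $\|x^{(k_0)}-\tilde x\|\le Q^{-11}+Q^{-14}$. Lemma~\ref{lem:opt} now gives \eqref{eq:conv}.

\subsubsection*{Step 4: From the last iterate to a measurement}

Write $x=x^{(k_0)}$, $W_u=W_u(x)$, $A_t=A_t(x)$, and $\hat Y\coloneqq\epsilon\sum_uuW_u$. From \eqref{eq:fixed}, \eqref{eq:Wlip}, \eqref{eq:conv}, Lemma~\ref{lem:opt}, and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:Yhat}
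\|(\hat Y-Y)\tau^{1/2}\|_2=O(Q^{-9}),\qquad t^{-1}\|(\hat Y-Y)x^\star_t\|_2=O(Q^{-8}).
\end{equation}

We measure a dilation of $\hat Y$ whose resolvents are easy to encode. Let $F_u\colon\mathbb K\to\HH$ satisfy $F_uF_u^\dagger=W_u$, where $\mathbb K$ is a finite-dimensional space. On $\HH\oplus\bigoplus_u\mathbb K$, define
\begin{equation}\label{eq:dilation}
\mathbf Y\coloneqq\mathbf K\mathbf E\mathbf K^\dagger,\qquad
\mathbf K\coloneqq\begin{pmatrix}1&(F_u)_u\\0&(\epsilon\Lambda)^{-1/2}\end{pmatrix},\qquad
\mathbf E\coloneqq t_-\oplus\bigoplus_u\epsilon u,\qquad
\mathbf H\coloneqq2\phi(\mathbf Y).
\end{equation}
We extend $\rho$ and $\tau$ by zero. The $\HH$ block of $\mathbf Y$ is $\hat Y+t_-$, its off-diagonal blocks are $u\sqrt{\epsilon/\Lambda}\,F_u$ and their adjoints, and its remaining diagonal blocks are $u/\Lambda$. By \eqref{eq:W}, \eqref{eq:Yhat}, and $t_-^2\Tr\tau\le\epsilon^2$,
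\begin{equation}\label{eq:taucost}
\Tr[\tau(\mathbf Y+t_-)^2]=\|(\hat Y+2t_-)\tau^{1/2}\|_2^2+\|x\|_\sG^2/\Lambda\le\Tr[\tau Y^2]+O(\epsilon).
\end{equation}

By the Schur complement formula, the $\HH$ block of $t(\mathbf Y+t)^{-1}$ is $(1+t_-/t+A_t)^{-1}\le(1+A_t)^{-1}$. To bound its expectation, use \eqref{eq:fixed} to write
\[
\psi=r_t+\epsilon\sum_u\frac ut\,W_ux^\star_t,\qquad r_t\coloneqq x^\star_t-t^{-1}(\hat Y-Y)x^\star_t .
\]
Insert this into $\langle\psi,(1+A_t)^{-1}\psi\rangle=\max_X\big(2\re\langle X,\psi\rangle-\langle X,(1+A_t)X\rangle\big)$ and maximize each summand separately. Since $z^2/c(z)=z+z^2/\Lambda$, we get
\begin{align*}
\langle\psi,(1+A_t)^{-1}\psi\rangle
&\le\|r_t\|_2^2+\frac1t\langle x^\star_t,\hat Yx^\star_t\rangle+\frac\epsilon\Lambda\sum_u\frac{u^2}{t^2}\langle x^\star_t,W_ux^\star_t\rangle\\
&\le\langle x^\star_t,(1+Y/t)x^\star_t\rangle+O(Q^{-8})+\|x^\star\|_*^2\|x\|_\sG^2/\Lambda\\
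&=\Tr[\rho\,tR_t]+O(Q^{-8}).
\end{align*}
The second line uses \eqref{eq:Yhat}, the bound $x^\star_tx_t^{\star\dagger}\le t^2\|x^\star\|_*^2\tau$, and \eqref{eq:W}. Summing over $t$ yields
\begin{equation}\label{eq:rhogain}
\Tr[\rho\,\mathbf H]\ge2\Tr[\rho\,\phi(Y)]-O(\epsilon).
\end{equation}

Now perform the POVM $\{\chi(\mathbf H/\epsilon-n)^2\}_{n\in\ZZ}$ and output $f=\epsilon n$. Since $\|\mathbf H\|=O(Q)$, there are $O(Q^2)$ possible outcomes. The support of $\chi$ and \eqref{eq:phi} imply
\[
\EE_\rho[f]\ge\Tr[\rho\,\mathbf H]-\epsilon,\qquad
e^\Delta\EE_\sigma[e^f]\le e^{3\epsilon}\Tr[\tau(\mathbf Y+t_-)^2].
\]
Together with \eqref{eq:PhiY}, \eqref{eq:taucost}, \eqref{eq:rhogain}, and $\Tr[\tau Y^2]\le2$, this proves \eqref{eq:goal}. Finally, we clip $f$ to $[-T,T]$. This cannot decrease the left-hand side of \eqref{eq:goal}: an outcome with POVM element $M$ contributes $f\Tr[M\rho]-e^f\Tr[M\tau]$, which is concave in $f$ and maximal at a point of $[-T,T]$.

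The argument tolerates an error $\xi\coloneqq e^{-Q^2}$ in $\|F_uF_u^\dagger-W_u\|$. Indeed, such an error changes $(1+A_t)^{-1}$ and the expression in \eqref{eq:taucost} by at most $e^{O(Q)}\xi$, which is negligible.

\subsubsection*{Step 5: The circuit}

We represent an iterate by the operators $K_t$ and $V_t$ defined through
\[
x_t=K_t\psi=t\tau^{1/2}V_t .
\]
Neither $\psi$ nor $\tau$ is itself encoded.

\emph{Auxiliary operators.} Only $O(B)$ values of $i$, and for each $t$ only $O(B)$ values of $j$, can give nonzero windows. For $t\in\sG$ and integers $|n|\le L$, define
\begin{align*}
\mathbf S_n&\coloneqq\sum_i\ket i\otimes S_{i+n},&
\mathbf S'_n&\coloneqq\sum_i\ket i\otimes e^{i+n}t^{-1}\tau^{-1/2}S_{i+n},&
\mathbf D_n&\coloneqq\bigoplus_iS_{i+n},\\
\mathbf P&\coloneqq\sum_i\ket i\otimes P_i,&
\mathbf P'&\coloneqq\sum_i\ket i\otimes e^{i}\psi^{-1}P_i,&
\mathbf D'&\coloneqq\bigoplus_ie^{-i}\psi P_i .
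\end{align*}
Each has norm at most $e$. Each block is $\chi(v)$ or $e^{\pm v}\chi(v)$, evaluated at $-H_1/2$ or $-H_2/2$ plus a known scalar. The operators $K^0_t$ and
\[
V^0_t\coloneqq t^{-1}\tau^{-1/2}K^0_t\psi=\sum_{j-i>L}e^{i-j}\big(e^jt^{-1}\tau^{-1/2}S_j^2\big)\big(e^{-i}\psi P_i^2\big)
\]
are sums of $O(B^2)$ products of such blocks. Their norms are $O(Q)$ by Lemma~\ref{lem:P}(i).

We also discretize \eqref{eq:sech}. By Poisson summation, the truncated trapezoidal rule provides $(NBQ)^{O(1)}$ nodes $|s_a|\le(NQ)^{O(1)}$ and weights $w_a>0$ such that
\[
\Big|\sum_aw_ae^{\ii s_av}-\sech(v/2)\Big|\le\frac\xi{d\kappa^2}\qquad\text{for all }|v|\le2B .
\]
The row operator $\mathbf F\coloneqq\sum_a\sqrt{w_a}\,\bra a\otimes e^{-\ii s_aH_2}$ has norm $O(1)$. An entrywise comparison in an eigenbasis of $H_2$ shows that
\begin{equation}\label{eq:Fu}
F_u\coloneqq\mathbf F(1\otimes V_u)\qquad\text{satisfies}\qquad\|F_uF_u^\dagger-W_u(x)\|\le\xi
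\end{equation}
whenever $\|x\|_*\le\kappa$.

By Lemma~\ref{lem:calc}, all of these auxiliary operators have encodings of error $\xi$ and size $s_0=(gBQ)^{O(1)}$. Because their norms are $O(Q)$, we can reduce their normalizations to $O(Q)$ within the same size bound. From this point on, $B$ and $N$ enter only through $s_0$.

\emph{One iteration.} The initial iterate is represented by $(K^0_t,V^0_t)$. Given $(K_t,V_t)_t$, we encode $W_u(x)$ by \eqref{eq:Fu}, then $A_t(x)$, and then
\[
\hat K_t\coloneqq(1+\eta A_t(x))^{-1}\big((1-\eta)K_t+\eta\big),\qquad
\mathbf C_{t,n}\coloneqq\cl_{e\kappa_0}\!\big(e^{-n}\mathbf D_n(1\otimes\hat K_t)\mathbf D'\big).
\]
The $i$th block of $\mathbf C_{t,n}$ is $e^{-j}\cl_{\kappa_0e^{j+1}}(S_j\hat x_tP_i)$ with $j=i+n$. By \eqref{eq:P}, the next iterate is represented by
\[
K'_t=K^0_t+\sum_{|n|\le L}e^n\,\mathbf S_n^\dagger\mathbf C_{t,n}\mathbf P',\qquad
V'_t=V^0_t+\sum_{|n|\le L}\mathbf S_n'^\dagger\mathbf C_{t,n}\mathbf P .
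\]
These formulas nest a bounded number of the operations of Section~\ref{sec:prelim}. The number of terms in each sum, the coefficients, the smoothness parameters, and $\log(1/\xi)$ are all $Q^{O(1)}$. Clipping resets the normalization of $\mathbf C_{t,n}$ to $O(\kappa_0)$, so the normalizations are bounded by one fixed power of $Q$ throughout all iterations.

Consequently, if the current encodings have size $s\ge s_0$ and error $\xi'\ge\xi$, the next ones have size $Q^{O(1)}s$ and error $Q^{O(1)}\xi'$. After $k_0=O(\ell^9)$ iterations, the size is $e^{O(\ell^{10})}s_0$ and the error is $e^{O(\ell^{10})}\xi$.

\emph{The final measurement.} Use the operators \eqref{eq:Fu} in \eqref{eq:dilation}. Both $\mathbf K$ and $\mathbf K^{-1}$ are triangular block matrices with entries affine in the $F_u$, so they are encoded with normalization $Q^{O(1)}$. The operator $\mathbf q\coloneqq(1+\mathbf E/t)^{-1/2}$ is a known diagonal contraction, and
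\[
t(\mathbf Y+t)^{-1}=(\mathbf K^\dagger)^{-1}\mathbf q\,\big(1-\mathbf q^2+\mathbf q(\mathbf K^\dagger\mathbf K)^{-1}\mathbf q\big)^{-1}\mathbf q\,\mathbf K^{-1}.
\]
The operator inverted in the middle is at least $\min\{1,\|\mathbf K\|^{-2}\}=Q^{-O(1)}$. Thus $\mathbf H$, and then the isometry $\sum_n\ket n\otimes\chi(\mathbf H/\epsilon-n)$, can be encoded with a further factor $Q^{O(1)}$ in size and error. Robust oblivious amplitude amplification \cite{GSLW} applies this isometry at the cost of another such factor, and we measure the register $\ket n$.

The outcome distributions differ from those of Step~4 by at most $e^{O(\ell^{10})}\xi$ in total variation. Since $|f|\le T$ and $e^\Delta\le e^T$, inequality \eqref{eq:goal} is preserved. The total size is \eqref{eq:size}. The gates outside $U_1$ and $U_2$ do not depend on the Hamiltonians. They can be computed to the required precision in polynomial time, using \cite{Haah} for the phase factors. This completes the proof. \qed

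\subsection{Proof of Corollary~\ref{cor:size}}
For (i), take $T=2B$. For (ii), operator monotonicity of the logarithm gives $\|H_2-H_1+\Delta\|=\|\log\rho-\log\sigma\|\le\log b$. Taking the normalized trace shows that $|\Delta|\le\log b$. Hence $b^{-2}e^{-H_2}\le e^{-H_1}\le b^2e^{-H_2}$, and Theorem~\ref{thm:main} applies. \qed

\subsection{Proof of Proposition~\ref{prop:known}}
By Hoeffding's inequality, each of the events
\[
|\bar f_n-\EE_\rho[f]|>2Tz,\qquad\Big|\frac1n\sum_ke^{f'_k}-\EE_\sigma[e^f]\Big|>e^Tz
\]
has probability at most $2e^{-2nz^2}$. The logarithm is $e^T$-Lipschitz on $[e^{-T},e^T]$. Both claims now follow from \eqref{eq:main}. \qed

\subsection{Proof of Proposition~\ref{prop:unknown}}
We use the following theorem of Bakshi, Liu, Moitra, and Tang \cite{BLMT}. For fixed locality parameters and every fixed $\beta$ above a constant threshold, $\poly(N,1/\zeta)$ copies and time suffice to learn all coefficients of a local Gibbs state within $\zeta$, with probability at least $0.99$. The threshold is harmless, since we may increase $\beta$ and rescale $\mu$.

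Encode $\beta\sum_a\mu_aE_a$ by preparing a uniform superposition over $a$, applying $E_a$, and rotating an ancilla by the angle $\arccos(\mu_a/2)$. We pad the list with zero terms to a power of two. The resulting unitary $U(\mu)$ has $g,B\le\poly(N)$ and satisfies $\|U(\mu)-U(\mu')\|=O(\max_a|\mu_a-\mu'_a|)$ on $[-1,1]^m$.

The true Hamiltonians are traceless, so Corollary~\ref{cor:size}(ii) gives a circuit for them with accuracy $\epsilon/3$ and size $s=\poly(N)\exp(O_b(\log^{10}(1/\epsilon)))$. Run this circuit with the learned coefficients, truncated to $[-1,1]$, in place of the true ones. The Hamiltonians enter only through at most $s$ calls, so the outcome distributions change by $O(s\zeta)$ in total variation. In particular, the learned pair need not belong to $\cS_d(b)$.

Choose $\zeta=c_b\epsilon/s$ with $c_b>0$ small enough. Since $|f|=O_b(1)$, the quantity $\EE_\rho[f]-\log\EE_\sigma[e^f]$ then changes by at most $\epsilon/3$. As in the proof of Proposition~\ref{prop:known}, $O_b(\epsilon^{-2})$ fresh copies estimate it within $\epsilon/3$ with probability at least $0.99$. A union bound completes the proof. \qed

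\section{Concluding Remarks}\label{sec:concl}

We showed that the measured relative entropy of two efficiently described Gibbs states is attained, to small additive error, by an explicit circuit of quasi-polynomial size. At bounded Thompson metric and fixed accuracy, the size is polynomial. This gives a broad class of many-body states on which quantum neural estimation is efficient, as sought in \cite{SGW}.

Our bounds fall short of being fully polynomial. We do not know whether size $\poly(g,B,1/\epsilon)$ is possible, nor whether polynomial size suffices at fixed accuracy when the Thompson metric is extensive. The exponents were not optimized, and the circuits are far too large for present hardware. Our proof also does not cover the measured R\'enyi relative entropies. Finally, Proposition~\ref{prop:unknown} finds a good circuit by learning the Hamiltonians. Whether gradient-based training can find one remains open.

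\addcontentsline{toc}{section}{References}
\begin{thebibliography}{99}

\bibitem{Donald} M.~J. Donald. ``On the relative entropy''. Communications in Mathematical Physics {\bf105}, 13--34 (1986).

\bibitem{HP} F.~Hiai and D.~Petz. ``The proper formula for relative entropy and its asymptotics in quantum probability''. Communications in Mathematical Physics {\bf143}, 99--114 (1991).

\bibitem{BHLP} F.~Brand\~ao, A.~W. Harrow, J.~R. Lee, and Y.~Peres. ``Adversarial hypothesis testing and a quantum Stein's lemma for restricted measurements''. IEEE Transactions on Information Theory {\bf66}, 5037--5054 (2020).

\bibitem{BFT} M.~Berta, O.~Fawzi, and M.~Tomamichel. ``On variational expressions for quantum relative entropies''. Letters in Mathematical Physics {\bf107}, 2239--2265 (2017).

\bibitem{GPSW} Z.~Goldfeld, D.~Patel, S.~Sreekumar, and M.~M. Wilde. ``Quantum neural estimation of entropies''. Physical Review A {\bf109}, 032431 (2024).

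\bibitem{SGW} S.~Sreekumar, Z.~Goldfeld, and M.~M. Wilde. ``Performance guarantees for quantum neural estimation of entropies''. Quantum (2026); arXiv preprint, November 2025.

\bibitem{HW1} Z.~Huang and M.~M. Wilde. ``Semi-definite optimization of the measured relative entropies of quantum states and channels''. arXiv:2406.19060.

\bibitem{HW2} Z.~Huang and M.~M. Wilde. ``Accelerated optimization of measured relative entropies''. arXiv preprint (2025).

\bibitem{Salazar} D.~S.~P. Salazar. ``Benign projective landscapes for measured quantum divergences''. arXiv:2609.27767.

\bibitem{LWWZ} N.~Liu, Q.~Wang, M.~M. Wilde, and Z.~Zhang. ``Quantum algorithms for matrix geometric means''. npj Quantum Information {\bf11}, 101 (2025).

\bibitem{LW} N.~Liu and M.~M. Wilde. ``Fermi--Dirac thermal measurements: A framework for quantum hypothesis testing and semidefinite optimization''. arXiv:2603.04061.

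\bibitem{YHK} \'A.~Y\'ang\"uez, T.~A. Hahn, and J.~Kochanowski. ``Efficient quantum measurements: Computational max- and measured R\'enyi divergences and applications''. arXiv:2509.21308.

\bibitem{Kosaki} H.~Kosaki. ``Relative entropy of states: a variational expression''. Journal of Operator Theory {\bf16}, 335--348 (1986).

\bibitem{AKPS} D.~Adil, R.~Kyng, R.~Peng, and S.~Sachdeva. ``Iterative refinement for $\ell_p$-norm regression''. In Proceedings of SODA (2019).

\bibitem{Bhatia} R.~Bhatia. ``Positive definite matrices''. Princeton University Press (2007).

\bibitem{CKBG} C.-F. Chen, M.~J. Kastoryano, F.~Brand\~ao, and A.~Gily\'en. ``Quantum thermal state preparation''. arXiv:2303.18224.

\bibitem{GSLW} A.~Gily\'en, Y.~Su, G.~H. Low, and N.~Wiebe. ``Quantum singular value transformation and beyond: exponential improvements for quantum matrix arithmetics''. In Proceedings of STOC (2019). Numbering refers to arXiv:1806.01838.

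\bibitem{RSWPL} P.~Rebentrost, M.~Schuld, L.~Wossnig, F.~Petruccione, and S.~Lloyd. ``Quantum gradient descent and Newton's method for constrained polynomial optimization''. New Journal of Physics {\bf21}, 073023 (2019).

\bibitem{Araki} H.~Araki. ``Gibbs states of a one dimensional quantum lattice''. Communications in Mathematical Physics {\bf14}, 120--157 (1969).

\bibitem{Haah} J.~Haah. ``Product decomposition of periodic functions in quantum signal processing''. Quantum {\bf3}, 190 (2019).

\bibitem{BLMT} A.~Bakshi, A.~Liu, A.~Moitra, and E.~Tang. ``Learning quantum Hamiltonians at any temperature in polynomial time''. In Proceedings of STOC (2024). arXiv:2310.02243.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:calc}}\label{app:calc}
If $h$ is odd, then $h(X)$ is an off-diagonal block of $h$ applied to $\big(\begin{smallmatrix}0&X\\X^\dagger&0\end{smallmatrix}\big)$. We may therefore assume that $X$ is Hermitian. By averaging with the adjoint, the operator $X'$ that the circuit encodes exactly can also be taken Hermitian.

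Let $r=\lceil\log(P/\xi)\rceil$. The $r$th derivative of $v\mapsto h(4\nu v)$ is bounded by $P(4\nu Pr^2)^r$. By Jackson's theorem, this function is within $Pe^{-r}\le\xi$ of a real polynomial $p$ of degree $O(\nu Pr^2)$, uniformly on $[-1,1]$. By \cite[Theorem~56]{GSLW}, $p(X'/4\nu)$ can be encoded with normalization $O(1+\sup|h|)$ using $O(\deg p)$ calls. Both $X/4\nu$ and $X'/4\nu$ have norm at most $1/2$. Hence \cite[Lemma~23]{GSLW}, applied to the even and odd parts of $p$, gives $\|p(X'/4\nu)-p(X/4\nu)\|=O(P\xi\deg p)$. \qed

\section{Proof of Lemma~\ref{lem:opt}}\label{app:opt}
Multiplying \eqref{eq:stat} by $Y$ and taking the trace gives $\Tr[\tau Y^2]=\epsilon\sum_t\Tr[\rho\,tYR_t^2]$. For $y>0$, the function $ty/(y+t)^2$ is unimodal in $\log t$, with integral $1$ and maximum $1/4$. Hence $\Tr[\tau Y^2]\le1+\epsilon/4\le2$. The Hilbert--Schmidt bounds follow from $\|\psi\|_2=1$, from $0\le\tilde K_t\le tR_t\le1$, and from $tR_t-\tilde K_t=(YR_t)(tR_{\Lambda t})\le1/\Lambda$.

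For the remaining bounds, we solve \eqref{eq:stat} for $\tau$ instead of $Y$. For every vector $w\in\HH$,
\[
\|\tau^{1/2}w\|^2=2\epsilon\sum_tt\int_0^\infty\|\psi R_te^{-sY}w\|^2\,ds .
\]
Put $t'=e^\epsilon t$. Since $R_{t'}=\int_0^\infty e^{-st'}e^{-sY}ds$, the Cauchy--Schwarz inequality shows that each integral is at least $2t'\|\psi R_tR_{t'}w\|^2$. Moreover, $R_t-R_{t'}=(t'-t)R_tR_{t'}$ and $(t'-t)^2\le4\epsilon^2tt'$. Therefore
\[
\sum_t\|\psi(R_t-R_{t'})w\|^2\le\epsilon\,\|\tau^{1/2}w\|^2 .
\]
Telescoping and applying the Cauchy--Schwarz inequality once more, we obtain
\begin{equation}\label{eq:tele}
\|\tau^{-1/2}(R_t-R_u)\psi\|\le\sqrt{\log(u/t)}\qquad\text{for }t\le u\text{ in }\sG .
\end{equation}
Next, $\tau Y+Y\tau\ge0$ implies $R_u\tau R_u\le u^{-2}\tau$ for every $u>0$. Together with $\rho\le e^T\tau$, this gives
\begin{equation}\label{eq:top}
\|\tau^{-1/2}R_u\psi\|\le1\qquad\text{for all real }u\ge t_+ .
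\end{equation}
Combining \eqref{eq:tele} and \eqref{eq:top} at $u=t_+$ yields $\|x^\star\|_*\le\sqrt{3Q}+1$.

Finally, $\tilde K_t=\frac\Lambda{\Lambda-1}\,t(R_t-R_{\Lambda t})$. If $\Lambda t\le t_+$, then $\Lambda t\in\sG$ and \eqref{eq:tele} applies. Otherwise, apply \eqref{eq:tele} with $u=t_+$, and apply \eqref{eq:top} at $t_+$ and at $\Lambda t$. In both cases $t^{-1}\|\tau^{-1/2}\tilde x_t\|\le2(\sqrt{\log\Lambda}+2)=\kappa_0$. \qed

\section{Proof of Lemma~\ref{lem:A}}\label{app:A}

\emph{Part (i).} Let $\Omega_u=W_u(x)-W_u(\tilde x)$. By \eqref{eq:Wlip} and \eqref{eq:W}, respectively,
\[
\|\Omega_uy_t\|_2\le8\kappa^2\,\frac tu\,\|v_u\|_2,\qquad\|\Omega_uy_t\|_2\le\kappa^2\|y_t\|_2 .
\]
Use the first bound for $u\ge t/\Lambda$, and the second, with $c(z)\le z$, for $u<t/\Lambda$. This gives
\[
\|(Dy)_t\|_2\le8\kappa^2\sum_{u\ge t/\Lambda}\frac\epsilon{1+u/(\Lambda t)}\,\|v_u\|_2+\frac{2\kappa^2}\Lambda\|y_t\|_2 .
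\]
The kernel in the sum has row and column sums at most $2\log\Lambda+O(1)\le3\log\Lambda$. The Schur test yields $\|Dy\|_\sG\le\lambda\|v\|_\sG+2\kappa^2Q/\Lambda$, and the last term is at most $\delta$.

\medskip
\emph{Part (ii).} Let $X_t=x_tx_t^\dagger-\tilde x_t\tilde x_t^\dagger$. The left-hand side equals
\[
\langle x,Dx\rangle_\sG-\langle\tilde x,D\tilde x\rangle_\sG=\epsilon^2\sum_{t,u}\frac{c(u/t)}{u^2}\Tr[X_t\cL(X_u)] .
\]
If $c(u/t)$ is replaced by $u/t$, the sum becomes $\Tr[X\cL(X)]\ge0$, where $X=\epsilon\sum_tX_t/t$. Now $0\le z-c(z)\le z^2/\Lambda$, and
\[
|\Tr[X_t\cL(X_u)]|=|\Tr[\cL(X_t)X_u]|\le\kappa^2t^2\|X_u\|_1 .
\]
The replacement therefore changes the sum by at most $3Q\kappa^2\big(\|x\|_\sG^2+\|\tilde x\|_\sG^2\big)/\Lambda\le\delta$.

\medskip
\emph{Part (iii).} Since $(1+Y/t)\tilde K_t=1-YR_{\Lambda t}$, the identity holds with
\[
t\,\Xi_t=tYR_{\Lambda t}+\big(Y-tA_t(\tilde x)\big)\tilde K_t .
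\]
By Lemma~\ref{lem:opt}, $\|\tau^{1/2}tYR_{\Lambda t}\|_2\le\sqrt2/\Lambda$. With $z=u/t$, equation \eqref{eq:fixed} gives
\[
Y-tA_t(\tilde x)=\epsilon\sum_ut\,c(z)\big(W_u(x^\star)-W_u(\tilde x)\big)+\epsilon\sum_u\frac{uz}{z+\Lambda}\,W_u(x^\star).
\]
Since $t\,c(z)\le u$ and $\|\tilde K_t\|\le1$, inequality \eqref{eq:Wlip} and Lemma~\ref{lem:opt} show that the first sum contributes $O(Q^{3/2}/\Lambda)$ to $t\|\tau^{1/2}\Xi_t\|_2$.

For the second sum, note that $W_u(x^\star)\le Y/(\epsilon u)$ by \eqref{eq:fixed}, and that $\tilde K_tY\tilde K_t\le t$. With \eqref{eq:W}, it follows that
\[
\|\tau^{1/2}W_u(x^\star)\tilde K_t\|_2\le\|\tau^{1/2}W_u(x^\star)^{1/2}\|_2\,\|W_u(x^\star)^{1/2}\tilde K_t\|\le\frac1{u\sqrt{\epsilon z}} .
\]
Because $\sqrt z/(z+\Lambda)\le\Lambda^{-1/2}$, the second sum contributes at most $3Q(\epsilon\Lambda)^{-1/2}$. In total, $t\|\tau^{1/2}\Xi_t\|_2=O(Q^{3/2}\Lambda^{-1/2})=O(Q^{-63.5})$, whereas $e^{-L-2}\delta/Q\ge e^{-3}Q^{-63}$. \qed

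\section{Proof of Lemma~\ref{lem:P}}\label{app:P}
Fix $t$. Since $\sum_jS_j^2=\sum_iP_i^2=1$, the map $X\mapsto(S_jXP_i)_{j,i}$ is a Hilbert--Schmidt isometry. Its adjoint $(X_{ji})\mapsto\sum_{j,i}S_jX_{ji}P_i$ is a contraction and a left inverse. In operator norm, for every integer $n$,
\begin{equation}\label{eq:diag}
\Big\|\sum_iS_{i+n}X_iP_i\Big\|\le\max_i\|X_i\|,
\end{equation}
because the sum equals $\mathbf S_n^\dagger\big(\bigoplus_iX_i\big)\mathbf P$, and $\mathbf S_n$ and $\mathbf P$ are contractions. The supports of the windows give, for every operator $X$,
\begin{align}
\|S_jX\psi P_i\|_2&\le e^{2+i-j}\,\|S_j\,t\tau^{1/2}XP_i\|_2,\label{eq:swap1}\\
\|S_j\,t\tau^{1/2}XP_i\|_2&\le e^{2+j-i}\,\|S_jX\psi P_i\|_2 .\label{eq:swap2}
\end{align}

\emph{Part (i).} Group the terms of \eqref{eq:P} by $n=j-i$. On the range of $S_j$, the operator $t^{-1}\tau^{-1/2}$ has norm at most $e^{1-j}$. Each clipped block has norm at most $2\kappa_0e^{j+1}$, and $\|S_j\psi P_i\|\le e^{i+1}$. By \eqref{eq:diag},
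\[
t^{-1}\|\tau^{-1/2}\cP(x)_t\|\le2e^2(2L+1)\kappa_0+\sum_{n>L}e^{2-n}\le\kappa .
\]
Next, $\|\tau^{-1/2}\psi\|\le e^{T/2}$ implies $\|S_{i+n}P_i\|\le\min\{1,e^{n+2+T/2}/t_-\}$. Since $1-K^0_t=\sum_{n\le L}\sum_iS_{i+n}^2P_i^2$, inequality \eqref{eq:diag} gives $\|1-K^0_t\|=O(L+T+\log t_+)=O(Q)$.

\medskip
\emph{Part (ii).} For Hermitian $X,X'$ with orthonormal eigenvectors $\ket a,\ket{a'}$ and eigenvalues $\mu_a,\mu'_{a'}$,
\[
\|\cl_r(X)-\cl_r(X')\|_2^2=\sum_{a,a'}|\cl_r(\mu_a)-\cl_r(\mu'_{a'})|^2\,|\langle a|a'\rangle|^2\le\|X-X'\|_2^2 .
\]
The Hermitian dilation used in Appendix~\ref{app:calc} extends this inequality to all operators. Consequently,
\[
\|\cP(x)_t-\cP(x')_t\|_2^2\le\sum_{|j-i|\le L}\|S_j(x_t-x'_t)P_i\|_2^2 .
\]
The first claim follows from the isometry property. The second follows after applying \eqref{eq:swap1} to each term.

\medskip
\emph{Part (iii).} By Lemma~\ref{lem:opt}, $\|S_j\tilde x_tP_i\|\le\kappa_0e^{j+1}$, so clipping leaves these blocks unchanged. Hence
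\[
\|\cP(\tilde x)_t-\tilde x_t\|_2^2\le\sum_{j-i>L}\|S_j(1-\tilde K_t)\psi P_i\|_2^2+\sum_{j-i<-L}\|S_j\tilde x_tP_i\|_2^2 .
\]
As functions of $Y$, we have $0\le1-\tilde K_t\le2Y/t$. By \eqref{eq:swap1}, the first sum is at most $4e^{4-2L}\Tr[\tau Y^2]\le8e^{4-2L}$. For the second, write $\tilde x_t=t\tau^{1/2}V$ with $\|V\|\le\kappa_0$. By \eqref{eq:swap2}, it is at most $e^{4-2L}\|V\psi\|_2^2\le e^{4-2L}\kappa_0^2$. Summing over $t$ gives $\|\cP(\tilde x)-\tilde x\|_\sG=O(\sqrt Q\,\kappa_0e^{-L})\le\delta$. \qed

\end{document}
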